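# DBSCAN Simplified: One Identity for Hardness, One Graph for Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao (SIGMOD'15) proved two central results about DBSCAN. An exact algorithm with $o(n^{4/3})$ running time would be equally fast for unit-spherical emptiness checking and, in dimensionality $d \ge 5$, for Hopcroft's problem. In contrast, a $\rho$-approximate clustering takes only $O(n)$ expected time in every fixed dimensionality.

We give short, self-contained proofs of both results at full strength. Hopcroft hardness comes from one identity for $3 \times 3$ matrices. The linear time bound comes from running ordinary DBSCAN on a sparse graph, with no range counting structure, no charging argument, and no separate search for border points. As a by-product, we extend Hopcroft hardness to $d = 4$ for integer inputs.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]: Geometrical problems and computations

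**Keywords:** DBSCAN, Hopcroft's Problem, Approximation

## 1. INTRODUCTION

DBSCAN, due to Ester, Kriegel, Sander, and Xu [8], groups a set $P$ of $n$ points in $\mathbb{R}^d$ according to local density. The user supplies:

- a radius $\epsilon > 0$;
- a constant positive integer $MinPts$, which we abbreviate to $k$.

A point with at least $k$ points of $P$ within distance $\epsilon$ draws all of them into its cluster. Those among them that pass the same test extend the cluster further.

### 1.1 Two Theorems and Their Proofs

Gan and Tao [9, 10] showed that the exact problem is conditionally hard ([9, Theorem 1]) and that a slightly relaxed problem is solvable in linear expected time ([9, Theorem 4]). Either may be called their main theorem, so we prove both.

Their hardness proof imports its geometric content from Erickson [6, 7]. Their algorithm combines the phases of Gunawan's planar algorithm [11] with a hierarchy of grids. This raises two questions:

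1. Can an instance of Hopcroft's problem be written directly as a five-dimensional DBSCAN input?
2. Can one object do the work of all the phases of the approximation algorithm?

### 1.2 Our Contributions

Both answers are *yes*. First, we map planar points and lines into $\mathbb{R}^5$ so that a point and a line land at distance 1 if they are incident, and farther apart otherwise. The map is exact on all real inputs and uses only the four arithmetic operations. It needs no halfspace problem, infinitesimals, or precision analysis.

Second, we mark $k$ points in each cell of one grid and join every point to the marked points near it. The resulting graph has linear size and identifies the core points *exactly*. It also replaces each step of DBSCAN by at most two edges. These facts are the whole proof of the linear time bound.

Third, we reduce Hopcroft's problem on integers to DBSCAN in $\mathbb{R}^4$. The two main proofs do not use this result.

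### 1.3 Paper Organization

Section 2 gives the definitions and traces the ideas we borrow. Section 3 treats hardness, Section 4 treats approximation, and Section 5 concludes. The four-dimensional reduction is verified in the appendix.

## 2. RELATED WORK

Section 2.1 defines the problem. Sections 2.2 and 2.3 describe the earlier algorithms and reductions. None of the results surveyed there is assumed in our proofs.

### 2.1 Definitions

We follow [8, 9]. Write $dist$ for Euclidean distance and $B(p,r)$ for the closed ball with center $p$ and radius $r$.

DEFINITION 1. *A point $p \in P$ is a* **core point** *if $|B(p,\epsilon) \cap P| \ge k$.*

DEFINITION 2. *A point $q$ is* **$r$-reachable** *from $p$ if some sequence $p = p_1, \ldots, p_t = q$ in $P$, with $t \ge 2$ and repetitions allowed, has $p_i$ core and $dist(p_i,p_{i+1}) \le r$ for all $i < t$.*

DEFINITION 3. *A non-empty set $C \subseteq P$ is a* **cluster** *if it satisfies:*

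- *(Maximality) $C$ contains every point that is $\epsilon$-reachable from a core point of $C$.*
- *(Connectivity) Any two points of $C$ are $\epsilon$-reachable from a common point of $C$.*

PROBLEM 1. *The* **DBSCAN problem** *asks for all the clusters of $P$.*

**Remark.** We work on the real RAM with $d$ fixed. Like [9], Section 4 also uses the floor function and hashing, at $O(1)$ expected time per operation.

### 2.2 Earlier Approximation Algorithms

The algorithm of [9] inherits three phases from [11]. It labels the core points, connects the grid cells containing them, and assigns the non-core points to clusters. The first and last phases distinguish crowded cells from sparse ones, and charge the work for a sparse cell to its neighbors. The middle phase builds a quadtree in each cell. Its analysis uses a bound of Arya and Mount [1] on the number of cells meeting a sphere.

Chen, Smid, and Xu [2] had earlier obtained $O(n \log n)$ time for essentially the same approximation. De Berg, Gunawan, and Roeloffzen [5] improve the dependence on $\rho$ with a closest-pair subroutine. Wang, Gu, and Shun [15] parallelize the quadtree method.

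The simplest earlier argument we know is that of Mo, Song, and Ding [14], written for doubling metrics. It connects a summary of the core points obtained from a fine net; Har-Peled and Raichel [12] use nets similarly for connectivity problems. This removes the quadtrees. One must still decide core status, build and connect the summary, and transfer its labels to the other points. Jiang, Jang, and Łącki [13] run DBSCAN on a randomly sparsified neighborhood graph, with guarantees that depend on the data distribution.

We take from [11] the observation that a crowded cell contains only core points, and from [12, 14] the use of nearby representatives. Our addition is to keep $k$ representatives per cell together with their edges to *all* nearby points. One graph then serves all three phases.

### 2.3 Geometric Background

Two decision problems are relevant. In each, $n$ counts all the input objects.

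> **Unit-spherical emptiness checking (USEC).** Given points and balls of a common radius in $\mathbb{R}^d$, does some ball contain some point?

> **Hopcroft's problem.** Given points and lines in $\mathbb{R}^2$, does some line contain some point?

A problem is *Hopcroft hard* if solving it in $o(n^{4/3})$ time would solve Hopcroft's problem in $o(n^{4/3})$ time. Gan and Tao reduce USEC to DBSCAN, and cite Erickson [7] for the Hopcroft hardness of USEC when $d \ge 5$. Erickson's network of reductions [6] includes one from Hopcroft's problem to halfspace emptiness in $\mathbb{R}^5$, and some of its reductions use formal infinitesimals.

Squaring an inner product, so that incidence becomes an extremal condition, is a standard device in that line of work. The closest argument to ours is by Williams [16, Corollary 2.1]. He sends vectors $u$ and $v$ to the normalizations of $uu^T$ and $-vv^T$. For the planar problem this gives nine dimensions, or six after using symmetry, and thus misses $d = 5$.

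It is classical that the normalized matrices $uu^T$, for $u \in \mathbb{R}^3$, lie on a sphere centered at $I/3$ in a five-dimensional flat; see Conway, Hardin, and Sloane [4]. We reflect through that center where Williams reflects through the origin.

Finally, a recent preprint of Cheng, Mo, and Ding [3] solves USEC and DBSCAN in $\mathbb{R}^3$ in $O(n \operatorname{polylog} n)$ expected time. The reduction from USEC remains valid, but in light of [3] it is no longer evidence of hardness for $d = 3$.

## 3. EXACT DBSCAN IN $\ge 3$ DIMENSIONS

Section 3.1 proves the hardness theorem. Section 3.2 states the extension to four dimensions.

### 3.1 Hardness from One Identity

> THEOREM 1 ([9, Theorem 1]). *Suppose that the DBSCAN problem in $\mathbb{R}^d$ can be solved in $o(n^{4/3})$ time.*
>
> - *If $d \ge 5$, then so can Hopcroft's problem.*
> - *If $d \ge 3$, then so can USEC, both in $\mathbb{R}^3$ and in $\mathbb{R}^d$.*

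**Proof of Theorem 1.** The first lemma is the observation of Gan and Tao, with its proof condensed. The second replaces the result they import.

LEMMA 1. *Given $n$ red and blue points in $\mathbb{R}^d$, one DBSCAN call on at most $n$ points and $O(n \log n)$ further time decide whether some red point is within distance $\epsilon$ of some blue point.*

PROOF. Remove duplicates by sorting, and answer *yes* if a red and a blue point coincide. Otherwise run DBSCAN with $k = 1$. Every point is core, so the clusters are the connected components of the graph joining points at distance at most $\epsilon$. A component contains both colors exactly when it contains a red-blue edge. □

LEMMA 2. *There are maps $f$ and $g$ into $\mathbb{R}^5$, each computable in $O(1)$ time, such that a planar point $p$ lies on a line $\ell$ if and only if $dist(f(p), g(\ell)) \le 1$.*

PROOF. We first fix coordinates. For a symmetric $3 \times 3$ matrix $M$, let $\alpha, \beta, \gamma$ be the entries above the diagonal and let $\omega = (M_{11} - M_{22})/2$. Define the linear map

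$$\phi(M) = \left(\alpha+\beta+\gamma,\ \ \omega+\beta-\gamma,\ \ \omega+\gamma-\alpha,\ \ \omega+\alpha-\beta,\ \ \tfrac32 M_{33}\right).$$

The mixed terms cancel in $\|\phi(M)\|^2$. If $\operatorname{tr} M = 0$, then $M_{11}^2 + M_{22}^2 = 2\omega^2 + \frac12 M_{33}^2$, and hence

$$\|\phi(M)\|^2 = 3(\alpha^2+\beta^2+\gamma^2+\omega^2) + \tfrac94 M_{33}^2 = \tfrac32 \operatorname{tr}(M^2). \tag{1}$$

Represent $p = (x,y)$ by $u = (x,y,1)^T$ and the line $\ell : Ax+By+C=0$ by $v = (A,B,C)^T$. Incidence means $u \cdot v = 0$. The projections $X = uu^T/\|u\|^2$ and $Y = vv^T/\|v\|^2$ satisfy $X^2 = X$, $Y^2 = Y$, and $\operatorname{tr} X = \operatorname{tr} Y = 1$. Put

$$f(p) = \phi(X), \qquad g(\ell) = \phi\left(\tfrac23 I - Y\right).$$

Since $X + Y - \frac23 I$ has trace 0, equation (1) gives

$$dist(f(p),g(\ell))^2 = \tfrac32\left(2 + 2\operatorname{tr}(XY) - \tfrac83 + \tfrac43\right) = 1 + \frac{3\,(u \cdot v)^2}{\|u\|^2\|v\|^2}.$$

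This is at most 1 exactly when $u \cdot v = 0$. □

For Hopcroft's problem, apply Lemma 1 with red points $f(p)$, blue points $g(\ell)$, and $\epsilon = 1$. For USEC, color the points red and the ball centers blue, and let $\epsilon$ be the common radius. In both cases, append zero coordinates to reach dimensionality $d$. This proves Theorem 1.

### 3.2 Four Dimensions

On integer inputs, a point that misses a line misses it by a known margin. An approximate identity then suffices, and it saves one dimension.

THEOREM 2. *If the DBSCAN problem in $\mathbb{R}^4$ can be solved in $o(n^{4/3})$ time, then so can Hopcroft's problem with integer coordinates and coefficients. If these integers have absolute value at most $U \ge 2$, the reduction uses only rationals of $O(\log U)$ bits.*

The proof is in the appendix. We know of no earlier reduction to $d = 4$; the recent paper [3] still quotes $d \ge 5$. If the integer problem has no $o(n^{4/3})$-time algorithm, then the $O(n^{4/3+\delta})$ bound of [9, Theorem 2] for $d = 4$ is optimal up to the arbitrarily small $\delta$. We make no claim for real inputs in four dimensions.

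## 4. $\rho$-APPROXIMATE DBSCAN

Section 4.1 states the relaxed problem, and Section 4.2 solves it in linear time. Section 4.3 shows that the simplification need not worsen the dependence on $\rho$.

### 4.1 Definitions

Fix a constant $\rho > 0$. Core points keep their exact meaning from Definition 1.

DEFINITION 4. *A non-empty set $C \subseteq P$ is a* **$\rho$-approximate cluster** *if it satisfies maximality as in Definition 3, and:*

- *($\rho$-Approximate Connectivity) Any two points of $C$ are $(1+\rho)\epsilon$-reachable from a common point of $C$.*

PROBLEM 2. *The* **$\rho$-approximate DBSCAN problem** *asks for a family of $\rho$-approximate clusters in which each core point occurs exactly once.*

### 4.2 Linear Time from One Graph

> THEOREM 3 ([9, Theorem 4]). *For fixed $d$, $k$, and $\rho$, the $\rho$-approximate DBSCAN problem can be solved in $O(n)$ expected time, independently of $\epsilon$.*

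We may assume $\rho \le 1$, because a solution stays valid when $\rho$ grows.

**Algorithm.**

1. Impose a grid of side length $\rho\epsilon/d$. In each cell, *mark* any $k$ points of $P$, or all of them if there are fewer.
2. Form a graph $H$ on $P$ by joining $p$ and $q$ whenever $dist(p,q) \le (1+\rho)\epsilon$ and at least one of them is marked. We allow $p = q$. Let $N(p)$ be the set of neighbors of $p$.
3. Declare $p$ core if $|N(p) \cap B(p,\epsilon)| \ge k$.
4. For each connected component $K$ of the subgraph induced by the core points, output $N(K) = \bigcup_{p \in K} N(p)$.

**Correctness.** We need only one lemma about $H$.

LEMMA 3. *(i) Step 3 finds exactly the core points. (ii) If $p \in K$, $q \in P$, and $dist(p,q) \le \epsilon$, then $q \in N(K)$.*

PROOF. A cell has diameter at most $\rho\epsilon \le \epsilon$. Therefore:

> $(*)$ An unmarked point is adjacent to $k$ marked points of its own cell, and all the points of that cell are core.

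(i) If $p$ is marked, then $N(p)$ contains all of $P \cap B(p,\epsilon)$, so the count is exact. If $p$ is unmarked, then by $(*)$ it is core and passes the test.

(ii) If $q$ is marked, it is adjacent to $p$. Otherwise $(*)$ gives a marked core neighbor $r$ of $q$ in the same cell. Since $dist(p,r) \le \epsilon + \rho\epsilon$, the point $r$ is also adjacent to $p$. Hence $r \in K$ and $q \in N(K)$. □

*Uniqueness.* Taking $q = p$ in (ii) shows that $K \subseteq N(K)$. Conversely, a core point adjacent to $K$ belongs to $K$. Thus the core points of $N(K)$ are precisely those of $K$, and each core point lies in exactly one output set.

*Maximality.* By (ii), a step of length at most $\epsilon$ from a core point of $N(K)$ stays in $N(K)$. Apply this along the sequence in Definition 2.

*$\rho$-Approximate Connectivity.* Fix $p \in K$. Every point of $N(K)$ is reached from $p$ by a walk inside $K$ followed by one more edge. All edges have length at most $(1+\rho)\epsilon$.

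**Time Analysis.** Step 1 hashes the points by cell. In Step 2, each point inspects the marked points in the $O(\rho^{-d})$ cells meeting the cube of side length $4\epsilon$ centered at it. This finds every edge; an edge found from both ends is recorded only from the end with the smaller index. A cell has at most $k$ marked points, so $H$ has size $O(k\rho^{-d}n) = O(n)$ and is built in that much expected time. Steps 3 and 4 take time linear in the size of $H$. This proves Theorem 3.

### 4.3 The Dependence on $\rho$

Theorem 4 of [9] treats $\rho$ as a constant, but its proof yields a factor $\rho^{1-d}$ where ours yields $\rho^{-d}$. Changing Step 1 recovers the smaller factor.

Use cells of side length $\epsilon/d$, and mark up to $k$ points per cell as before. For each axis $i$, also divide each cell into $\lceil 1/\rho \rceil^{d-1}$ equal columns parallel to that axis, of width at most $\rho\epsilon/d$. In each non-empty column, mark a lowest and a highest point in coordinate $i$.

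Statement $(*)$ still holds. We need only choose the marked point $r$ in the cell of $q$ so that $dist(p,r) \le (1+\rho)\epsilon$. If $p$ lies in that cell, any choice works. Otherwise $p$ lies below or above the cell along some axis $i$. Take the column of $q$ parallel to that axis, and let $r$ be its marked extreme point on the side facing $p$. Replacing $q_i$ by $r_i$ does not increase the distance from $q$ to $p$, and the resulting point is within $\rho\epsilon$ of $r$. So $r$ is as required.

Each point now inspects $O(1)$ cells, each with $O(k + \rho^{1-d})$ marked points. The expected time is $O((k + \rho^{1-d})\,n)$.

## 5. CONCLUSIONS

Each of the two main theorems of Gan and Tao follows from a single construction. Projection matrices turn point-line incidence into a distance threshold in $\mathbb{R}^5$. Marking $MinPts$ points per grid cell gives a linear-size graph on which DBSCAN itself returns a valid approximation. We leave open whether the four-dimensional reduction extends to arbitrary real inputs.

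## 6. REFERENCES

[1] S. Arya and D. M. Mount. Approximate range searching. *Computational Geometry*, 17(3-4):135–152, 2000.

[2] D. Z. Chen, M. Smid, and B. Xu. Geometric algorithms for density-based data clustering. In *ESA*, 2002.

[3] K. Cheng, G. Mo, and H. Ding. Euclidean minimum spanning trees in three dimensions in near-linear time. arXiv:2612.39536, 2026.

[4] J. H. Conway, R. H. Hardin, and N. J. A. Sloane. Packing lines, planes, etc.: Packings in Grassmannian spaces. *Experimental Mathematics*, 5(2):139–159, 1996.

[5] M. de Berg, A. Gunawan, and M. Roeloffzen. Faster DBSCAN and HDBSCAN in low-dimensional Euclidean spaces. arXiv:1702.08607, 2017.

[6] J. Erickson. On the relative complexities of some geometric problems. In *CCCG*, pages 85–90, 1995.

[7] J. Erickson. New lower bounds for Hopcroft's problem. *Discrete & Computational Geometry*, 16(4):389–418, 1996.

[8] M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, pages 226–231, 1996.

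[9] J. Gan and Y. Tao. DBSCAN revisited: Mis-claim, un-fixability, and approximation. In *SIGMOD*, 2015.

[10] J. Gan and Y. Tao. On the hardness and approximation of Euclidean DBSCAN. *TODS*, 42(3), 2017.

[11] A. Gunawan. A faster algorithm for DBSCAN. Master's thesis, TU Eindhoven, 2013.

[12] S. Har-Peled and B. Raichel. Net and prune: A linear time algorithm for Euclidean distance problems. *JACM*, 62(6), 2015.

[13] H. Jiang, J. Jang, and J. Łącki. Faster DBSCAN via subsampled similarity queries. arXiv:2006.06743, 2020.

[14] G. Mo, S. Song, and H. Ding. Towards metric DBSCAN: Exact, approximate, and streaming algorithms. *Proc. ACM Manag. Data*, 2(3), Article 178, 2024.

[15] Y. Wang, Y. Gu, and J. Shun. Theoretically-efficient and practical parallel DBSCAN. In *SIGMOD*, 2020.

[16] R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In *SODA*, 2018. arXiv:1709.05282.

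## APPENDIX: Proof of Theorem 2

Handle the vertical lines by sorting. Write each remaining line as $y = ax + b$, so that $|a|, |b| \le U$. For an input point $(x,y)$, the residual $e = ax + b - y$ is a fraction with denominator at most $U$. Hence $e = 0$ or $|e| \ge 1/U$.

Let $R = 3U^4$. Map the points and the lines, respectively, to

$$f(x,y) = \left(2Rx,\ \ \frac{xy}{R},\ \ 2y,\ \ 2R^2 - x^2 - \frac{x^4+2y^2}{4R^2}\right),$$

$$g(a,b) = \left(-\frac{ab}{R},\ \ 2Ra,\ \ b,\ \ a^2 + \frac{a^4-b^2}{4R^2}\right).$$

Put $s = x^2 + a^2$ and $w = (x^4 + 2y^2 + a^4 - b^2)/4$. The four squared coordinate differences are

$$\begin{aligned}
&4R^2x^2 + 4abx + a^2b^2/R^2,\\
&4R^2a^2 - 4axy + x^2y^2/R^2,\\
&4y^2 - 4by + b^2,\\
&4R^4 - 4R^2 s + (2a^2x^2 - 2y^2 + b^2) + 2sw/R^2 + w^2/R^4,
\end{aligned}$$

where the expression in parentheses is $s^2 - 4w$. Their sum is

$$dist(f,g)^2 = 4R^4 + 2e^2 + \eta, \qquad \eta = \frac{a^2b^2 + x^2y^2 + 2sw}{R^2} + \frac{w^2}{R^4}.$$

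Since $s \le 2U^2$ and $|w| \le U^4$, we have $|\eta| \le 6U^6/R^2 + U^8/R^4 < \frac{3}{4U^2}$. Thus $dist(f,g)^2 - 4R^4$ is below $\frac{3}{4U^2}$ when $e = 0$, and above $\frac{5}{4U^2}$ otherwise.

Choose $\epsilon = 2R^2 + \frac{1}{4R^2U^2}$. Then $\epsilon^2 - 4R^4 = \frac{1}{U^2} + \frac{1}{16R^4U^4}$ lies between these two bounds. Therefore $dist(f,g) \le \epsilon$ exactly when the point lies on the line. Every number above results from $O(1)$ arithmetic operations on integers of $O(\log U)$ bits. Lemma 1 completes the proof. □
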